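\documentclass{article}
\usepackage{geometry,times,amsmath,amssymb,natbib,enumitem}
\usepackage[title]{appendix}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newenvironment{proof}{\noindent{\bf Proof:}}{\hfill$\square$\medskip}
\newcommand{\A}{\mathcal{A}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\argmax}{\operatornamewithlimits{arg\,max}}
\allowdisplaybreaks

\title{Total Positivity based Structural Results for Markov Decision Processes:\\ Bounded Switching and Decidability of Monotone Policies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Supermodularity and interval dominance give sufficient conditions for the optimal policy of a Markov decision process (MDP) to increase with the state. This paper asks when a checkable condition that is also necessary can exist. Consider a finite MDP with $X$ states in which the transition matrix of every decision rule is totally positive, nonsingular and irreducible. Examples include irreducible birth--death chains with holding probabilities above $1/2$. We prove that the sets of optimal actions change at most $B$ times as the horizon grows, where $B$ depends only on the transition matrices. The rewards, terminal reward and discount factor are arbitrary. Total positivity of order $X-1$ does not suffice for this. For rational data, it follows that monotonicity at every horizon is decidable. When the matrices and discount factor are fixed, it is equivalent to monotonicity at the first $O(\ell)$ horizons, where $\ell$ is the bit length of the rewards. In contrast, for an absolute constant $d$, we construct a two-action MDP whose matrices are strictly totally positive of order $X-d$ and for which the same question, as a function of the terminal reward, is undecidable. This MDP meets the interval dominance conditions except that two multipliers, which are required to be equal, differ by an arbitrarily small amount.
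\end{abstract}

\section{Introduction}
Dynamic programming solves a Markov decision process (MDP) by filling a table with one optimal action for each state and each stage. {\em Structural results} show that this table has a simple shape. The best known of them states that, at every stage, the optimal action increases\footnote{Increasing means non-decreasing throughout.} with the state.

The classical route to this conclusion is to show that Bellman's $Q$ function is supermodular \citep{Top98,Put94}. \citet{Kri22} replaced supermodularity by the weaker inequality
\begin{equation}\label{eq:id}
Q(\bar x,a+1)-Q(\bar x,a)\ \ge\ \alpha_{x,\bar x,a}\,\big[Q(x,a+1)-Q(x,a)\big],\qquad \bar x>x,
\end{equation}
where the multiplier $\alpha_{x,\bar x,a}$ is positive and increasing in $a$. This inequality implies the interval dominance order of \citet{QS09}. To carry it through Bellman's recursion, \citet{Kri22} assumes that the rewards and the transition probabilities satisfy it with the same multiplier. A second result of that paper uses total positivity of order 3 to preserve concavity.

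Two questions remain. First, all these conditions are only sufficient, and one would like to know whether weakening them can ever end in an exact criterion. Second, a monotone decision rule is determined by a few thresholds, but nothing above prevents the thresholds from moving at every stage. One would like to know when the table is also simple in the time direction. We show that total positivity bears on both questions, and that an answer to the second yields an answer to the first.

\medskip
{\bf Main Results}.
Suppose that the transition matrix of every decision rule is totally positive, nonsingular and irreducible. Theorem~\ref{thm:switch} shows that the sets of optimal actions change at most $B$ times over all horizons, with a single $B$ for all rewards, terminal rewards and discount factors. The rewards need not be monotone, concave or single crossing. The constant $B$ depends on the transition matrices, and our proof does not make it explicit. For rational data, Corollary~\ref{cor:test} derives a finite test that is necessary and sufficient for monotonicity at every horizon. The test runs in polynomial time when the matrices and discount factor are fixed.

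The order of total positivity in Theorem~\ref{thm:switch} cannot be lowered even by one (Sec.~\ref{sec:sharp}). Theorem~\ref{thm:undec} shows that if it is lowered by a certain absolute constant, then monotonicity at every horizon becomes undecidable. This happens with two actions, linear rewards, and the multipliers $1$ and $1-\varepsilon$ in the interval dominance conditions. So no checkable condition is both necessary and sufficient for that class.

The closest earlier results on the time direction are turnpike theorems \citep{Sha68,LP19,Piu21}. They say that, beyond a horizon that depends on the rewards, only actions that are optimal for the infinite horizon problem are used. They give no reward-independent bound on the number of earlier changes. Also, the choice among tied actions can change forever \citep{Bro65,Bat73}. Theorem~\ref{thm:switch} is nearer in form to Feldbaum's bound on the number of switches in linear time-optimal control with real eigenvalues \citep{PBGM62}. There the switching function obeys a linear equation, whereas here it obeys the nonlinear Bellman equation. On the computational side, \citet{BKN19} proved that finding an optimal action at a horizon given in binary is EXPTIME-complete, and \citet{VW25} decided several reachability problems for Bellman operators. Neither paper concerns monotonicity of policies.

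\section{Background. Monotone Policies and Total Positivity}\label{sec:background}
An MDP has states $\{1,\ldots,X\}$ with $X\ge2$, actions $\{1,\ldots,A\}$, stochastic matrices $P(a)$ with rows $P_x(a)$, rewards $r(x,a)$, a terminal reward vector $\tau$ and a discount factor $\rho\in(0,1]$. We index Bellman's recursion by the number of stages that remain:
\begin{equation}\label{eq:dp}
V_0=\tau,\qquad Q_k(x,a)=r(x,a)+\rho\,P_x(a)V_k,\qquad V_{k+1}(x)=\max_a Q_k(x,a).
\end{equation}
The {\em optimal sets} are $\A_k(x)=\argmax_aQ_k(x,a)$. An optimal policy for horizon $N$ selects from $\A_{N-1},\ldots,\A_0$ in turn. A {\em switch} is an index $k$ such that $\A_{k+1}(x)\neq\A_k(x)$ for some $x$.

A {\em decision rule} $\mu$ maps states to actions, and $P(\mu)$ is the matrix with rows $P_x(\mu(x))$. The MDP is {\em monotone at horizon} $k+1$ if some increasing rule $\mu$ has $\mu(x)\in\A_k(x)$ for all $x$. We write $|\cdot|$ for the maximum norm, $\one$ for the vector of ones, $e_j$ for the $j$-th unit column vector, and $t^+=\max\{t,0\}$.

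\subsubsection*{Monotone Policies using Interval Dominance}
In the following conditions the multipliers $\alpha,\beta$ are positive, may depend on $(x,\bar x,a)$, and are increasing in $a$.
\begin{enumerate}[label=(A\arabic*)]
\item\label{A1} $r(x,a)$ and $\tau(x)$ are increasing in $x$.
\item\label{A2} $\sum_{j\ge l}P_{xj}(a)$ is increasing in $x$ for all $l$ and $a$.
\item\label{A3} $r(\bar x,a+1)-r(\bar x,a)\ge\beta\,[r(x,a+1)-r(x,a)]$ for $\bar x>x$.
\item\label{A4} $\sum_{j\ge l}[P_{\bar xj}(a+1)-P_{\bar xj}(a)]\ge\alpha\sum_{j\ge l}[P_{xj}(a+1)-P_{xj}(a)]$ for $\bar x>x$ and all $l$.
\end{enumerate}
\begin{proposition}[\citealp{Kri22}]\label{prop:id}
If \ref{A1}--\ref{A4} hold with $\alpha=\beta$, then the MDP is monotone at every horizon.
\end{proposition}
The case $\alpha=\beta=1$ is the supermodularity result in \citet{Put94}.

\subsubsection*{Total Positivity and Sign Changes}
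A matrix is totally positive of order $n$ (TP$_n$) if its minors of order at most $n$ are nonnegative, and strictly TP$_n$ if they are positive. An $X\times X$ matrix is {\em oscillatory} if it is TP$_X$, nonsingular and irreducible. Equivalently, it is TP$_X$ and nonsingular, and its entries directly above and below the diagonal are positive.

For $v\ne0$, let $S^-(v)$ count the sign changes of $v$ after its zeros are deleted. Let $S^+(v)$ be the largest count obtainable by assigning signs to the zeros. Then $0\le S^-\le S^+\le X-1$. If $u$ is close enough to $v$, then $S^-(u)\ge S^-(v)$ and $S^+(u)\le S^+(v)$. If $v(1)=0$, then $S^-(v)<S^+(v)$.

We use four classical facts \citep{GK02,Kar68,Pin10}. In them $v\neq0$.
\begin{enumerate}[label=(F\arabic*)]
\item\label{F1} If $M$ is TP$_X$ and nonsingular, then $S^-(Mv)\le S^-(v)$. If equality holds, the first nonzero entries of $Mv$ and $v$ have the same sign.
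\item\label{F2} If $M$ is strictly TP$_X$, then $S^+(Mv)\le S^-(v)$.
\item\label{F3} A product of $X-1$ or more oscillatory matrices is strictly TP$_X$.
\item\label{F4} An oscillatory matrix has simple eigenvalues $\lambda_0>\cdots>\lambda_{X-1}>0$. If $\psi_0,\ldots,\psi_{X-1}$ are the corresponding eigenvectors and $v\in\operatorname{span}\{\psi_i,\ldots,\psi_j\}$, then $i\le S^-(v)\le S^+(v)\le j$.
\end{enumerate}

\section{MDP Structural Results using Total Positivity}\label{sec:switch}
We make no assumption on the rewards and one on the transition matrices:
\begin{enumerate}[label=(T)]
\item\label{T} $P(\mu)$ is oscillatory for every decision rule $\mu$.
\end{enumerate}

{\bf Main Result}.
\begin{theorem}\label{thm:switch}
Assume \ref{T}. There is a finite number $B$, depending only on $P(1),\ldots,P(A)$, such that for all rewards $r$, all terminal rewards $\tau$ and all $\rho\in(0,1]$, the sequence $\A_0,\A_1,\A_2,\ldots$ has at most $B$ switches.
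\end{theorem}

\begin{corollary}\label{cor:test}
Assume \ref{T} and that all data are rational.
(i) An algorithm computes all the switches and optimal sets, and so decides whether the MDP is monotone at every horizon.
(ii) Fix the transition matrices and $\rho$. There is a constant $C$ such that, if $(r,\tau)$ has total bit length $\ell$, then $\A_k$ is constant for $k\ge C\ell-1$. So the MDP is monotone at every horizon if and only if it is monotone at the horizons $1,\ldots,C\ell$. This can be checked in time polynomial in $\ell$.
\end{corollary}

{\em Remark.} Counting the sign changes of the difference between a trajectory and its time shift is a known way to prove convergence of nonlinear systems \citep{Smi84,KMF20}. Convergence is not enough here, because two actions may tie in the limit, and may tie again along the slowest modes of approach. The proof below removes all modes that the actions cannot distinguish. It then compares what remains with {\em rescaled} time shifts, in order to find long intervals on which some action is unused. Lemmas~\ref{lem:robust}--\ref{lem:eigen}, on which it relies, are stated and proved directly after it.

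\medskip
\begin{proof} (Theorem~\ref{thm:switch})
We allow each state its own nonempty action set, and use induction on the number of state--action pairs. With one action per state there are no switches. Otherwise, let $B'$ be a bound that is valid for every model obtained by deleting one pair.

Call an interval of indices $k$ {\em simple} if the optimal sets are constant on it, or if some fixed pair $(x,a)$ is never optimal on it. In the second case, \eqref{eq:dp} agrees on the interval with the recursion of the model without $(x,a)$, started from the current value vector. So a simple interval has at most $B'$ switches inside it.

Put $m=X-1$. It suffices to partition $\{0,\ldots,N-1\}$, for each $N\ge m$, into at most $K$ simple intervals, with $K$ depending only on the transition matrices. Then $B=K(B'+1)$ works.

\smallskip
{\em Step 1. Objects determined by the transition matrices.}
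Let $\M$ be the compact set of matrices whose $x$-th row, for each $x$, is a convex combination of the rows $P_x(a)$. Minors are multilinear in the rows. So each $M\in\M$ is stochastic and oscillatory. By \ref{F3} and compactness, the entries of all products of $m$ matrices from $\M$ have a common positive lower bound. Hence there is $\zeta<1$ such that each of these products multiplies $\max v-\min v$ by at most $\zeta$.

Define $(Tv)(x)=\max_aP_x(a)v$. This map is positively homogeneous and 1-Lipschitz. The number $(Tu-Tv)(x)$ lies between the smallest and the largest of the numbers $P_x(a)(u-v)$. Therefore
\begin{equation}\label{eq:mean}
Tu-Tv=M(u-v)\quad\text{for some }M\in\M .
\end{equation}
Let $\Phi$ be the set of vectors $\phi$ with $|\phi|=1$ and $T\phi=\lambda\phi$ for some real $\lambda$, which we call an eigenvalue of $T$. Each such $\phi$ is an eigenvector of some $P(\mu)$. By \ref{F4}, $\Phi$ is finite and these eigenvalues are positive.

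Call $\phi\ne0$ a {\em common eigenvector} if there is $\lambda$ with $P_x(a)\phi=\lambda\phi(x)$ for all $x,a$. Let $E$ be the span of the common eigenvectors. Then $\one\in E$, and for $v\in E$ the number $P_x(a)v$ does not depend on $a$. Each $\phi\in\Phi\setminus E$ is not common. So there is $\gamma>0$ such that each $\phi\in\Phi\setminus E$ has a pair $(x_\phi,a_\phi)$ with
\begin{equation}\label{eq:gap}
(T\phi)(x_\phi)-P_{x_\phi}(a_\phi)\,\phi\ \ge\ \gamma .
\end{equation}

{\em Step 2. Centering the recursion.}
There are a scalar $g$ and a vector $h$ with $g+h(x)=\max_a\{r(x,a)+\rho P_x(a)h\}$. For $\rho<1$, take $g=0$ and the discounted value function. For $\rho=1$, this is the average reward optimality equation, which is solvable because every $P(\mu)$ is irreducible \citep[Sec.~8.4]{Put94}. Put
\[
\delta(x,a)=g+h(x)-r(x,a)-\rho P_x(a)h,\qquad W_k=\rho^{-k}(V_k-h-b_k\one),
\]
where $b_0=0$ and $b_{k+1}=g+\rho b_k$. Then $\min_a\delta(x,a)=0$ for each $x$, and \eqref{eq:dp} becomes
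\begin{equation}\label{eq:centered}
W_{k+1}(x)=\max_a\big\{P_x(a)W_k-\rho^{-k-1}\delta(x,a)\big\},
\end{equation}
with maximizers $\A_k(x)$. The right side lies between the smallest and the largest of the numbers $P_x(a)W_k$. So $W_{k+1}=M_kW_k$ for some $M_k\in\M$.

\smallskip
{\em Step 3. Removing the common modes.}
Lemma~\ref{lem:lift} supplies vectors $w_0,\ldots,w_N$ and a constant $C_0$, depending only on the transition matrices, such that
\begin{equation}\label{eq:lift}
w_{k+1}=M_kw_k,\qquad W_k-w_k\in E,\qquad |w_k|\le C_0\dist(w_k,E).
\end{equation}
For every $a$ we have $P_x(a)(W_k-w_k)=\big(M_k(W_k-w_k)\big)(x)=W_{k+1}(x)-w_{k+1}(x)$. Hence $w_k$ also satisfies \eqref{eq:centered}, with the same maximizers.

If $w_0=0$, then every $w_k$ is zero and the optimal sets are constant. So assume $w_0\ne0$. Then every $w_k$ is nonzero, and $|w_k|$ does not increase with $k$. Since $\one\in E$,
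\begin{equation}\label{eq:decay}
|w_{k+s}|\le C_0\dist(w_{k+s},\mathbb R\one)\le C_0\,\zeta^{\lfloor s/m\rfloor}|w_k| .
\end{equation}

{\em Step 4. Three ranges of $k$.}
Fix $0<\epsilon<\min\{\gamma/4,1/C_0\}$. Let $\eta$ and $K_1$ be given by Lemma~\ref{lem:eigen} for this $\epsilon$, and decrease $\eta$ so that $\eta\le\min\{\gamma/4,1\}$. Put $\Delta_k=\rho^{-k-1}\max_{x,a}\delta(x,a)$. The ratio $\Delta_k/|w_k|$ increases with $k$. So the following three ranges are consecutive intervals, possibly empty.

(a) $\Delta_k\le\eta|w_k|$. Here \eqref{eq:centered} gives $|w_{k+1}-Tw_k|\le\eta|w_k|$. It also shows that every $a\in\A_k(x)$ satisfies
\begin{equation}\label{eq:nearmax}
(Tw_k)(x)-P_x(a)w_k\le\eta|w_k| .
\end{equation}
Lemma~\ref{lem:eigen} splits this range into at most $K_1$ intervals. Each is a single point, or has one $\phi\in\Phi$ that is within $\epsilon$ of $w_k/|w_k|$ throughout. In the second case $\phi\notin E$, by \eqref{eq:lift} and $\epsilon<1/C_0$. By \eqref{eq:gap}, the left side of \eqref{eq:nearmax} at $(x_\phi,a_\phi)$ is then at least $(\gamma-2\epsilon)|w_k|>\eta|w_k|$. So this pair is never optimal on the interval. Thus all these intervals are simple.

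(b) $\eta|w_k|<\Delta_k\le2|w_k|$. By \eqref{eq:decay}, this range has at most $s_0$ points, where $s_0$ is any integer with $C_0\zeta^{\lfloor s_0/m\rfloor}<\eta/2$. Each point is a simple interval.

(c) $\Delta_k>2|w_k|$. Let $(x,a)$ maximize $\delta$. In \eqref{eq:centered} this action yields at most $|w_k|-\Delta_k<-|w_k|$. An action at $x$ with $\delta=0$ yields at least $-|w_k|$. So $(x,a)$ is never optimal here, and the range is simple.

Hence $K=K_1+s_0+1$ works.
\end{proof}

The first lemma shows that \ref{F2} survives small relative errors. We keep the notation of Step 1.

\begin{lemma}\label{lem:robust}
There is $c\in(0,1)$ with the following property. Let $\Pi$ be a product of $m$ matrices from $\M$, and let $v\ne0$. If $|u-v|\le c|v|$ and $|u'-\Pi v|\le c|\Pi v|$, then $S^+(u')\le S^-(u)$.
\end{lemma}
\begin{proof}
Otherwise there are counterexamples $(\Pi_n,v_n,u_n,u_n')$ with $|v_n|=1$ and $c=1/n$. Along a subsequence, $\Pi_n\to\Pi$ and $v_n\to v$, where $\Pi$ is again such a product. Then $u_n\to v$ and $u_n'\to\Pi v$. By \ref{F2} and \ref{F3}, for large $n$ we have $S^+(u_n')\le S^+(\Pi v)\le S^-(v)\le S^-(u_n)$. This is a contradiction.
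\end{proof}

The next lemma is a finite-dimensional counterpart of the Floquet decomposition of \citet{CLM95}.

\begin{lemma}\label{lem:lift}
Let $N\ge m$, and let $W_{k+1}=M_kW_k$ with $M_k\in\M$ for $0\le k<N$. Then there are $w_0,\ldots,w_N$ that satisfy \eqref{eq:lift} with $C_0=2X/c$.
\end{lemma}
\begin{proof}
For $0\le k\le N$ form the cyclic product $\Pi_k=M_{k-1}\cdots M_0M_{N-1}\cdots M_k$. It is strictly TP$_X$, and $\Pi_{k+1}=M_k\Pi_kM_k^{-1}$. Number its eigenvectors as in \ref{F4}. A common eigenvector with $j$ sign changes is an eigenvector of $\Pi_k$, so it is the one numbered $j$. Thus $E$ is spanned by the eigenvectors of $\Pi_k$ whose numbers lie in a set $J$ that does not depend on $k$.

Let $R_k$ be the projection along $E$ onto the span of the other eigenvectors. Then $R_{k+1}M_k=M_kR_k$. So $w_k=R_kW_k$ has the first two properties in \eqref{eq:lift}, and $|w_k|\le\|R_k\|\dist(w_k,E)$.

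It remains to bound $\|R_k\|$. Let $u\ne0$ be in the span of the eigenvectors numbered below $j$, and let $v\neq0$ be in the span of the rest. Write $\Pi_k=\Pi'\Pi''$, where $\Pi'$ has $m$ factors. Then $u=\Pi'(\Pi''u_0)$, with $u_0=\Pi_k^{-1}u$ in the same span as $u$. If $|u+v|\le c|u|$, then Lemma~\ref{lem:robust}, \ref{F1} and \ref{F4} give
\[
j\le S^+(-v)\le S^-(\Pi''u_0)\le S^-(u_0)\le j-1,
\]
which is impossible. So for each $j$ the projection $u+v\mapsto u$ has norm at most $1/c$. The projection onto a single eigenvector is a difference of two such projections. Hence $\|R_k\|\le2X/c$.
\end{proof}

\begin{lemma}\label{lem:eigen}
For each $\epsilon>0$ there are $\eta>0$ and $K_1$, depending only on $\epsilon$ and the transition matrices, with the following property. Let $w_0,\ldots,w_n$ be nonzero vectors with
\[
w_{k+1}=M_kw_k,\qquad M_k\in\M,\qquad |w_{k+1}-Tw_k|\le\eta|w_k|\qquad(0\le k<n).
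\]
Then $\{0,\ldots,n-1\}$ splits into at most $K_1$ intervals. Each is a single point, or has one $\phi\in\Phi$ within $\epsilon$ of $w_k/|w_k|$ for all $k$ in the interval.
\end{lemma}
\begin{proof}
The map $v\mapsto Tv/|Tv|$ is continuous on the unit sphere and fixes each point of the finite set $\Phi$. We may decrease $\epsilon$ and $\eta$. So we may assume that if $w_k/|w_k|$ and $w_{k+1}/|w_{k+1}|$ are both within $\epsilon$ of $\Phi$, then they are within $\epsilon$ of one and the same point of $\Phi$, and of no other. It therefore suffices to bound the number of $k$ for which $w_k/|w_k|$ is not within $\epsilon$ of $\Phi$.

\smallskip
{\em A grid of scaling factors.}
By compactness there is $\sigma\in(0,1)$ such that any unit vector $v$ with $|Tv-\lambda v|\le3\sigma/c$ for some real $\lambda$ is within $\epsilon$ of $\Phi$. Choose a finite set $\Lambda\subset(0,\infty)$ that contains no eigenvalue of $T$ and comes within $\sigma$ of every point of $[0,2/c]$. By compactness again, there is $c_1>0$ with $|Tv-\lambda v|\ge2c_1|v|$ for all $v$ and all $\lambda\in\Lambda$. Require $\eta\le\min\{c_1,\sigma/c\}$.

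For $\lambda\in\Lambda$ and $k<n$ put $y_k^\lambda=w_{k+1}-\lambda w_k$. Then $|y_k^\lambda|\ge c_1|w_k|$. By homogeneity and \eqref{eq:mean}, there is $M_k'\in\M$ with $Tw_{k+1}-\lambda Tw_k=M_k'y_k^\lambda$. Hence
\[
|y_{k+1}^\lambda-M_k'y_k^\lambda|\le(1+\lambda)\,\eta\,|w_k|\qquad(k+1<n).
\]
Matrices in $\M$ have norm one, and their inverses are uniformly bounded. So, if $\eta$ is small enough, the following holds for $y=w$ and for each $y=y^\lambda$. Whenever $0\le k<n-m$, there is a product $\Pi$ of $m$ matrices from $\M$ with $|y_{k+m}-\Pi y_k|\le\frac c4|\Pi y_k|$. Lemma~\ref{lem:robust} now gives
\begin{equation}\label{eq:vd}
S^+(u')\le S^-(u)\quad\text{whenever}\quad |u-y_k|\le\tfrac c2|y_k|\ \text{ and }\ |u'-y_{k+m}|\le\tfrac c2|y_{k+m}| .
\end{equation}

{\em Most times are quiet.}
Call $k$ {\em quiet} if $m\le k<n-m$ and $S^-(y_{k-m})=S^-(y_{k+m})$ for each of these $|\Lambda|+1$ sequences $y$. By \eqref{eq:vd}, $S^-(y_k)$ does not increase along any residue class modulo $2m$, and its values lie in $\{0,\ldots,m\}$. So at most $2m+2m^2(|\Lambda|+1)$ indices are not quiet.

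Let $k$ be quiet, and let $|u-y_k|\le\frac c2|y_k|$. Applying \eqref{eq:vd} twice gives
\[
S^+(u)\le S^-(y_{k-m})=S^-(y_{k+m})\le S^-(u),
\]
and so $u(1)\ne0$. In particular $u$ cannot be $y_k-y_k(1)e_1$. Therefore
\begin{equation}\label{eq:first}
|y_k(1)|>\tfrac c2\,|y_k|\qquad\text{for $y=w$ and for each $y=y^\lambda$.}
\end{equation}

{\em At a quiet time $w_k$ is nearly an eigenvector.}
By \ref{F1}, $S^-(w_j)$ is constant for $k-m\le j\le k+m$, and so $w_{k+1}(1)/w_k(1)\ge0$. By \eqref{eq:first} this ratio is at most $2/c$. Pick $\lambda\in\Lambda$ within $\sigma$ of it. Then $|y_k^\lambda(1)|\le\sigma|w_k|$, and \eqref{eq:first} gives $|y_k^\lambda|\le(2\sigma/c)|w_k|$. Hence $|Tw_k-\lambda w_k|\le(3\sigma/c)|w_k|$. So $w_k/|w_k|$ is within $\epsilon$ of $\Phi$.
\end{proof}

\begin{proof} (Corollary~\ref{cor:test})
Let $k_1$ be zero or the index just after a switch. Choose a rule $\mu$ from $\A_{k_1}$. Continue \eqref{eq:dp} from $V_{k_1}$ with $\mu$ in place of the maximum, and denote the resulting $Q$ function after $s$ steps by $\tilde Q_s$. Put $f_{x,a}(s)=\tilde Q_s(x,\mu(x))-\tilde Q_s(x,a)$.

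The two recursions agree as long as all $f_{x,a}$ are nonnegative. So the optimal sets next change at the first $s$ for which some $f_{x,a}(s)$ differs in sign ($+$, $0$ or $-$) from $f_{x,a}(0)$. Let $1=\lambda_0>\lambda_1>\cdots>\lambda_{X-1}>0$ be the eigenvalues of $P(\mu)$. The row $P_x(\mu(x))-P_x(a)$ annihilates the first eigenvector $\one$. Hence
\[
f_{x,a}(s)=c_0+\sum_{i=1}^{X-1}c_i(\rho\lambda_i)^s,
\]
with computable algebraic coefficients and distinct positive bases.

(i) Beyond a computable value of $s$, the sign of $f_{x,a}(s)$ is that of its first nonzero term, or is zero if there is none. So we can find the next switch or certify that none exists. By Theorem~\ref{thm:switch} this process ends.

(ii) The entries of $r$ and $V_{k_1}$ can be written over a common denominator using integers of $O(\ell+k_1)$ bits. The $c_i$ are linear forms in these entries, with coefficients from a fixed finite set of algebraic numbers. A nonzero algebraic integer has norm at least one in absolute value. So each nonzero $|c_i|$ lies between $2^{-O(\ell+k_1)}$ and $2^{O(\ell+k_1)}$. Therefore the next switch, if it exists, occurs by $O(\ell+k_1)$. Repeating this at most $B$ times gives the bound $C\ell$. Running \eqref{eq:dp} for $C\ell$ steps takes polynomial time.
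\end{proof}

\subsection{Example 1. Controlled Random Walks with Arbitrary Rewards}
\begin{corollary}\label{cor:walk}
Suppose each $P(a)$ is tri-diagonal, its entries directly above and below the diagonal are positive, and its diagonal entries exceed $1/2$. Then \ref{T} holds, and so Theorem~\ref{thm:switch} and Corollary~\ref{cor:test} apply.
\end{corollary}
\begin{proof}
Every $P(\mu)$ has the same three properties. It is strictly diagonally dominant, so its principal minors are positive. A nonnegative tri-diagonal matrix with positive principal minors is TP$_X$ \citep{GK02}.
\end{proof}

The upward and downward probabilities may depend on the state and action in any way. So the corollary covers finite-buffer queues with positive controlled arrival and service rates, uniformized at a large enough rate. The rewards may be sigmoidal, as in the prospect theory models of \citet{Kri22}, or of any other shape.

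\subsection{Example 2. Transition Matrices with Long Jumps}
Let $P_{xj}(a)$ be proportional to $b_j\exp(j\,\xi(x,a))$, where $b_j>0$ and $\xi(x,a)<\xi(x+1,a')$ for all $x,a,a'$. Up to positive row and column factors, each $P(\mu)$ is a Vandermonde matrix with increasing positive nodes. It is therefore strictly TP$_X$, and \ref{T} holds. One instance is the discretized Gaussian walk, in which $P_{xj}(a)$ is proportional to $\exp(-(j-x-u(x,a))^2/2\sigma^2)$ with controlled drift $|u(x,a)|<1/2$.

\subsection{Example 3. Bi-diagonal Transition Matrices}
The bi-diagonal matrices of allocation problems are reducible, so \ref{T} fails. A direct argument bounds their switches.

\begin{proposition}\label{prop:tri}
If all $P(a)$ are lower triangular, or all are upper triangular, then the number of switches is bounded by a function of $X$ and $A$ alone.
\end{proposition}
\begin{proof}
Take the lower triangular case. Here ``bounded'' means bounded in terms of $X$ and $A$. An exponential polynomial is a function $\sum_iq_i(k)\lambda_i^k$ with real polynomials $q_i$ and $\lambda_i>0$. Its size is $\sum_i(1+\deg q_i)$. By Rolle's theorem, a nonzero one has fewer real zeros than its size.

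We show by induction on $x$ that time splits into boundedly many intervals, on each of which $V_k(1),\ldots,V_k(x)$ are exponential polynomials of bounded size and $\A_k(1),\ldots,\A_k(x)$ are constant. On an interval obtained for the states below $x$, the sequence $v_k=V_k(x)$ satisfies
\[
v_{k+1}=F_k(v_k),\qquad F_k(v)=\max_a\{p_av+f_a(k)\},
\]
where $p_a\ge0$ and the $f_a$ are exponential polynomials of bounded size.

If $p_a=p_{a'}$, then $a$ and $a'$ are compared by the sign of $f_a-f_{a'}$, which changes boundedly often. Otherwise they are compared by the sign of $v_k-s(k)$, where $s=(f_{a'}-f_a)/(p_a-p_{a'})$. The function $F_k(s(k))-s(k+1)$ is a maximum of exponential polynomials, so it has constant sign on each of boundedly many subintervals. Since $F_k$ is increasing, the sign of $v_k-s(k)$ changes at most twice on each subinterval.

So $\A_k(x)$ is constant on boundedly many pieces. On each piece $v_k$ solves a first order linear recursion. Apart from the first index, which we split off, it is then an exponential polynomial of bounded size.
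\end{proof}

\subsection{Example 4. Order $X-1$ is not Enough}\label{sec:sharp}
For $0\le R\le X-1$, put $p_x=x/(X+1)$ and $q_i=(i+1)/(R+2)$, and define the stochastic matrix
\begin{equation}\label{eq:P0}
P^0_{xj}=\sum_{i=0}^R\binom Ri p_x^i(1-p_x)^{R-i}\,\binom{X-1}{j-1}q_i^{\,j-1}(1-q_i)^{X-j}.
\end{equation}
It is a product of two binomial kernels. Each is a positively rescaled Vandermonde matrix, so all its minors are positive. By the Cauchy--Binet formula, $P^0$ is strictly TP$_{R+1}$. Its columns are polynomials in $x$ of degree at most $R$.

Take $R=X-2$. Let $D$ be the row vector with entries $(-1)^{j-1}\binom{X-1}{j-1}$. Then $DP^0=0$, $D\one=0$ and $De_1=1$. Set $P(a)=P^0-a\eta\,e_1D$ for $a=1,2$. For small $\eta>0$, every $P(\mu)$ is stochastic and strictly TP$_{X-1}$.

With $r=0$, $\rho=1$ and $\tau=e_1$, recursion \eqref{eq:dp} gives $DV_{k+1}=\max_a\{-a\eta\,DV_k\}$. So $DV_k$ alternates in sign, and the unique optimal action in state 1 alternates between 1 and 2 forever. Thus Theorem~\ref{thm:switch} fails at order $X-1$, for every $X\ge2$.

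\section{MDPs with no Exact Monotonicity Test}\label{sec:undec}
We now lower the order of total positivity by a constant and impose almost all the assumptions of Proposition~\ref{prop:id}. Fix a two-symbol Turing machine $\mathcal U$ whose halting problem on finite inputs $\omega$ is undecidable \citep{Sha56}.

\begin{theorem}\label{thm:undec}
There is an absolute constant $d$ with the following property. Let $X\ge d+3$ be odd, let $\rho\in(0,1]$ be rational, and let $\varepsilon\in(0,1)$. Then there are rational stochastic matrices $P(1),P(2)$, rewards $r(x,a)=x-\kappa(a-1)$ with rational $\kappa>0$, and a computable map from inputs $\omega$ to rational terminal rewards $\tau_\omega$, such that:
\begin{enumerate}[label=(\roman*)]
\item Every $P(\mu)$ is strictly TP$_{X-d}$, and \ref{A1}--\ref{A4} hold with $\beta=1$ and $\alpha=1-\varepsilon$.
\item If $\mathcal U$ does not halt on $\omega$, then $Q_k(x,2)-Q_k(x,1)$ is strictly increasing in $x$ for every $k$. So the MDP is monotone at every horizon.
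\item If $\mathcal U$ halts on $\omega$, then $\A_k(1)=\{2\}$ and $\A_k(X)=\{1\}$ for some $k$.
\end{enumerate}
Hence, for this fixed MDP, it is undecidable whether a given terminal reward yields monotonicity at every horizon.
\end{theorem}

\begin{corollary}\label{cor:nobest}
Consider any algorithm that accepts a finite rational MDP only if the MDP is monotone at every horizon. It fails to accept some MDP from Theorem~\ref{thm:undec} whose $Q$ functions are all strictly supermodular.
\end{corollary}

{\em Remarks.} (i) The corollary holds because otherwise the inputs on which $\mathcal U$ does not halt would be recursively enumerable. It applies to every checkable relaxation of supermodularity or of \eqref{eq:id}.

(ii) Simulating machines by piecewise linear maps is classical \citep{KCG94,SS95}, and so is encoding linear recurrences in Markov chains \citep{AAOW15}. The point of the construction is to hide such a simulation inside totally positive matrices, while every optimal rule stays monotone until the machine halts.

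\medskip
\begin{proof} (Theorem~\ref{thm:undec})
Let $n,G,b,f,s$ and $z_k$ be as in Lemma~\ref{lem:machine} below. Put $d=2n$, $R=X-d-1\ge2$ and $x_0=(X+1)/2$. Call a vector even or odd according to its symmetry about $x_0$.

\smallskip
{\em Step 1. The base chain.}
Take $P^0$ from \eqref{eq:P0}. It is strictly TP$_{X-d}$. It maps even vectors to even vectors, because $p_{X+1-x}=1-p_x$ and $q_{R-i}=1-q_i$. For $\psi(x)=x-x_0$, the binomial means give
\[
P^0\psi=\sigma\psi,\qquad \sigma=\frac{R(X-1)}{(R+2)(X+1)}\in(0,1).
\]
Put $v=\psi/(1-\rho\sigma)$.

Let $\mathcal N$ be the span of the odd vectors and the polynomials of degree at most $R$. Since $R$ is even, $\dim\mathcal N=(X-1)/2+R/2+1=X-n$. An even vector in $\mathcal N$ is a polynomial of degree at most $R$. The even vector $e_{x_0}$ has $X-1>R$ zeros, so it is not in $\mathcal N$.

Hence there is a rational $n\times X$ matrix $L$ with kernel $\mathcal N$ and $Le_{x_0}=b$. It satisfies $LP^0=0$, $L\one=0$ and $Lv=0$. Choose a rational right inverse $F$ of $L$. Since $L$ annihilates odd vectors, we may take the columns of $F$ to be even.

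\smallskip
{\em Step 2. The MDP.}
Define the row vectors $\nu=(e_X-e_1)^\top$ and $g_x=(f+(x-x_0)s)^\top L$. For rational $\theta,\eta>0$, set
\begin{align*}
P_x(1)&=P^0_x+\eta\,(FGL)_x-\eta\,I(x>x_0)\,g_x, & \kappa&=\rho\theta\,\nu v,\\
P_x(2)&=P_x(1)+\theta\nu+\eta\,g_x, & \tau_\omega&=v+t_0Fz_0(\omega),
\end{align*}
where $I$ is the indicator function. All rows sum to one.

Choose $\theta$ so small that every matrix whose $x$-th row is $P^0_x$ or $P^0_x+\theta\nu$ is strictly TP$_{X-d}$. Then choose $\eta$ so small that every $P(\mu)$ is strictly TP$_{X-d}$ and all tail sums of all $\eta g_x$ are at most $\varepsilon\theta/2$ in absolute value. Finally, since $|z_0(\omega)|\le2$, we can fix a rational $t_0>0$ so small that every $\tau_\omega$ is increasing.

Conditions \ref{A1} and \ref{A3} with $\beta=1$ are now immediate. Condition \ref{A2} follows from TP$_2$. For $l\ge2$, each tail sum of $P_x(2)-P_x(1)$ lies between $(1-\varepsilon/2)\theta$ and $(1+\varepsilon/2)\theta$. For $l=1$ it is zero. Since $1-\varepsilon/2\ge(1-\varepsilon)(1+\varepsilon/2)$, condition \ref{A4} holds with $\alpha=1-\varepsilon$. This proves (i).

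\smallskip
{\em Step 3. Value iteration simulates the machine.}
Put $W_k=V_k-v$ and $t_k=t_0(\rho\eta)^k$. Consider the statement
\begin{equation}\label{eq:inv}
W_k\text{ is even}\quad\text{and}\quad LW_k=t_kz_k .
\end{equation}
It holds for $k=0$. Suppose it holds for $k$. Then $\nu W_k=0$ and $g_xv=0$, so
\begin{equation}\label{eq:adv}
Q_k(x,2)-Q_k(x,1)=\rho\eta\,g_xW_k=t_{k+1}\big[f^\top z_k+(x-x_0)\,s^\top z_k\big].
\end{equation}
If $s^\top z_k>|f^\top z_k|$, then \eqref{eq:adv} is strictly increasing in $x$, negative for $x<x_0$ and positive for $x>x_0$. In the states above $x_0$, the gain from action 2 cancels the last term of $P_x(1)$. Using $x+\rho\sigma v(x)=x_0+v(x)$, we obtain
\[
W_{k+1}=x_0\one+\rho P^0W_k+t_{k+1}\big[FGz_k+(f^\top z_k)^+e_{x_0}\big].
\]
This vector is even, and $LW_{k+1}=t_{k+1}[Gz_k+(f^\top z_k)^+b]=t_{k+1}z_{k+1}$. So \eqref{eq:inv} holds for $k+1$.

If $\mathcal U$ does not halt, Lemma~\ref{lem:machine} lets this induction run forever, which proves (ii). If $\mathcal U$ halts, the induction reaches an index $k$ with $s^\top z_k<-|f^\top z_k|$. There \eqref{eq:adv} is positive at $x=1$ and negative at $x=X$, which proves (iii).
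\end{proof}

The lemma used above is proved in Appendix~\ref{app:machine}.

\begin{lemma}\label{lem:machine}
There are an integer $n$, a rational $n\times n$ matrix $G$, rational vectors $b\neq0$, $f$, $s$, and a computable map $\omega\mapsto z_0(\omega)\in\mathbb Q^n$ with $|z_0(\omega)|\le2$, such that the sequence
\[
z_{k+1}=Gz_k+(f^\top z_k)^+\,b
\]
behaves as follows. If $\mathcal U$ does not halt on $\omega$, then $s^\top z_k>|f^\top z_k|$ for all $k$. If $\mathcal U$ halts, then this inequality fails for some $k$, and at its first failure $s^\top z_k<-|f^\top z_k|$.
\end{lemma}

\section{Summary and Discussion}\label{sec:conclusions}
{\em Summary.} Under \ref{T}, the optimal sets change a bounded number of times, uniformly in the rewards, terminal reward and discount factor. For rational data this gives an exact finite test for monotonicity at every horizon. The bound fails at order $X-1$. At order $X-d$ no exact test exists, even when the interval dominance multipliers nearly agree.

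\smallskip
{\em Discussion 1. Sparsity in state and time.} \citet{Kri22} notes that a monotone rule is differentially sparse in the state, and that policy search can exploit this. If both \ref{T} and the assumptions of Proposition~\ref{prop:id} hold, then an optimal policy for any horizon is described by at most $(B+1)(A-1)$ thresholds and $B$ switching times. The number of parameters does not grow with the horizon.

\smallskip
{\em Discussion 2. Ties.} In the MDP of Theorem~\ref{thm:undec}, the two actions tie in the infinite horizon problem. Some tie is unavoidable: if $\rho<1$ and the optimal stationary rule is unique, the turnpike theorem of \citet{Sha68} already gives a finite test. An exact criterion must cover ties, and Theorem~\ref{thm:switch} does so with a bound that stays fixed as the rewards approach a tie.

\smallskip
{\em Discussion 3. The constants.} We do not know whether $B$ can be bounded in terms of $X$ and $A$ alone, as it can for triangular matrices. The constant $d$ depends on the machine $\mathcal U$ and is very large. Decidability at the orders strictly between $X-d$ and $X$ remains open.

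\begin{appendices}
\section{Simulating a Turing Machine with One Maximum per Step}\label{app:machine}
This appendix proves Lemma~\ref{lem:machine}. The tape symbols of $\mathcal U$ are $0$ (blank) and $1$. We let the machine keep moving in its halting state, so that every configuration has a successor.

\medskip
{\bf One step as a list of gates}.
We use a Cantor encoding of the tape, as in \citet{SS95}. Cut the tape just left of the head, and encode each half $a_1a_2\ldots$ by $\xi=\sum_i2a_i3^{-i}\in[0,1]$. Its first symbol is $(3\xi-1)^+-(3\xi-2)^+$. Deleting a first symbol $a$ gives $3\xi-2a$, and prepending $a$ gives $(\xi+2a)/3$. Encode the control state by indicator variables.

A {\em case} consists of the control state and the first symbols of the two halves. In each case, the new code of each half is a rational affine function $\varphi(\xi)$ of its old code. Let $C_1$ bound all these functions on $[0,1]$. A {\em gate} is the positive part of a rational affine function. The following gates, in order, compute one step of $\mathcal U$.
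\begin{enumerate}
\item The gates $(3\xi-1)^+$ and $(3\xi-2)^+$ for both halves.
\item For each case, its indicator $\chi=(i_1+i_2+i_3-2)^+$. Here $i_1,i_2,i_3$ indicate that the control state and the two symbols match the case. They are affine in the earlier quantities.
\item For each case and each half, the gate $(\varphi(\xi)-C_1(1-\chi))^+$. It equals the new code if the case applies, and zero otherwise.
\item Output gates for the new codes and the new state indicators. Each is a sum of gates from item 2 or item 3. The indicator of the halting state comes last.
\end{enumerate}
Number the gates $1,\ldots,H$. Their values lie in $[0,2]$. Gates in items 1--3 read the old configuration from the output gates of the previous round. So the value of gate $i$ in round $t\ge0$ has the form
\[
y_i^t=\Big(\beta_i+\sum_{j<i}w_{ij}\,y_j^t+\sum_{j>i}w_{ij}\,y_j^{t-1}\Big)^+ ,
\]
with rational $\beta_i$ and $w_{ij}$. In round $-1$, the output gates hold the initial configuration and the other gates are zero.

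\medskip
{\bf One gate per time step}.
Let $p=2^{H+1}$, and assign gate $i$ the times $k\equiv2^i\pmod p$. The differences $2^i-2^j$ with $i\ne j$ are distinct and nonzero, and lie in $(-p/2,p/2)$. So they are distinct and nonzero modulo $p$. For $1\le l<p$, put $g_l=w_{ij}$ if $l\equiv2^i-2^j\pmod p$, and $g_l=0$ if there is no such pair. Put $\beta(k)=\beta_i$ if $k\equiv2^i\pmod p$, and $\beta(k)=-2\sum_l|g_l|$ otherwise. Define
\begin{equation}\label{eq:scalar}
u_k=\Big(\beta(k)+\sum_{l=1}^{p-1}g_l\,u_{k-l}\Big)^+,\qquad k\ge0 .
\end{equation}
The initial values are $u_{2^i-p}=y_i^{-1}$, with zero at the other indices in $\{1-p,\ldots,-1\}$.

By induction, $u_{tp+2^i}=y_i^t$ and $u_k=0$ at all unassigned times. Indeed, at an unassigned time the argument in \eqref{eq:scalar} is nonpositive. At time $tp+2^i$, the preceding $p-1$ times contain each other gate $j$ exactly once, at the lag with weight $w_{ij}$. The value found there is from round $t$ if $j<i$, and from round $t-1$ if $j>i$.

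\medskip
{\bf The linear system}.
Let $z_k$ consist of $u_{k-1},\ldots,u_{k-p+1}$, followed by the $p$ indicators of the residue of $k$ modulo $p$. Thus $n=2p-1$ and $|z_k|\le2$. The argument in \eqref{eq:scalar} is a linear function $f^\top z_k$. Let $b=e_1$, and let $G$ shift the first block and rotate the second. Then $z_{k+1}=Gz_k+(f^\top z_k)^+b$.

Choose a rational $C_2$ that exceeds $|f^\top z|$ whenever $|z|\le2$. Define $s$ by
\[
s^\top z_k=C_2\,\big(\pi(k)-2u_{k-1}\big),\qquad
\pi(k)=\begin{cases}1,&k-1\equiv2^H\pmod p,\\ 5,&\text{otherwise.}\end{cases}
\]
When $\pi(k)=5$, we have $s^\top z_k\ge C_2$. When $\pi(k)=1$, the number $u_{k-1}$ is the halting indicator. Then $s^\top z_k=C_2$ if the machine has not halted, and $s^\top z_k=-C_2$ if it has. This proves Lemma~\ref{lem:machine}. \hfill$\square$
\end{appendices}

\end{document}
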